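\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{hypothesis}{Hypothesis}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}
\title[Reinsurance and investment with default risk]{A short proof of the
existence theorem for an excess-of-loss reinsurance and investment problem
with default risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} In this paper, we give an elementary proof of the
main theorem of Yao and Yang (2017), the classical solvability of the
pre-default equation of an insurer with exponential utility. As in their
theorem, the interest rate and the default parameters are constant, the
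volatility factor is uncorrelated with the stock, and the factor drift and the
squared market price of risk are bounded and Lipschitz. We show that the
pre-default solution is the post-default solution multiplied by an explicit
function of time. A scalar linear differential equation thus replaces the
super-sub solution method, the gradient truncation and the passage to the
limit. The linear theory that remains is proved in full. We also obtain
uniqueness among positive solutions of at most linear growth, and verify the
optimal strategy under a uniform integrability condition on strategies. The
claims need only a finite mean.

\section{Introduction}

Expected exponential utility has been a standard criterion for an insurer's
investment decisions since Browne (1995). Fern\'andez et al.\ (2008) found the
optimal strategy for a risk process with jumps and a geometric Brownian stock.
Badaoui and Fern\'andez (2013) let the stock depend on a diffusion factor, and
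expressed the value function through a linear parabolic equation.

On the reinsurance side, Zhao, Rong and Zhao (2013) computed the optimal
excess-of-loss retention in the Heston model. Brachetta and Ceci (2019) showed
that, under the expected value principle, the same retention is optimal when
the claims depend on a stochastic factor.

As to default risk, Bielecki and Jang (2006) solved a portfolio problem with a
defaultable bond and constant coefficients by treating the periods after and
before default in turn. Closed forms for an insurer were given by Zhu et al.\
(2015) in the Heston model and by Yan, Rong and Zhao (2025) in the CEV model.
For a general factor, the pre-default equation has quadratic growth in the
gradient. Ishikawa and Robertson (2017) treated an equation of this type, for a
defaultable stock with factor-dependent intensity, by nonlinear parabolic
theory and duality. Yao and Yang (2017) combined a general volatility factor,
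excess-of-loss reinsurance and a bond with constant default intensity. Their
main result, Theorem 3.4, states that the pre-default equation has a classical
solution between two given barriers. Its proof follows Birge, Bo and Capponi
(2018). It truncates the gradient as in Loc and Schmitt (2012), applies the
invariance and existence theorems of Bebernes and Schmitt (1979), and extracts
a convergent subsequence.

Here we prove that theorem without any theory of nonlinear equations. The
pre-default equation is the linear post-default equation with one more term in
the potential, and this term depends only on the \emph{ratio} of the two
unknowns. A ratio $e^{w(t)}$ therefore gives a solution as soon as
\[
 w'=h^Qw+I,\qquad w(T)=0,
\]
where $h^Q>0$ and $I\ge0$ are constants of the model. The two barriers of Yao
and Yang become the inequalities $-I/h^Q\le w\le0$. Their exponential moment
conditions on the claims are not needed, and their linear growth estimates
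improve to uniform bounds.

The closest precedent for this argument is the closed-form literature. To our
recollection, a linear ordinary differential equation for the gap between the
pre-default and post-default exponents already occurs in Zhu et al.\ (2015),
within an exponential-affine trial solution. We claim no novelty for that
device or for the resulting bond holding. Our observation is that the device
needs no formula for the post-default solution, so that it proves the theorem
of Yao and Yang for their general factor. The other tools are classical:
Duhamel's formula, the Feynman--Kac formula, and the martingale optimality
principle with admissibility as in Hu, Imkeller and M\"uller (2005).

Section 2 sets out the model. Section 3 contains the HJB equation and a
verification theorem, followed by the periods after and before default. The
Appendix proves two standard facts on linear equations. The proof of the main
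result, Theorem \ref{main}, uses only Theorem \ref{post} and the Appendix. The
rest of Section 3 recovers the optimal strategies.

\section{The model}

The model is that of Yao and Yang (2017). We work under the real-world measure,
with a filtration $(\mathcal G_t)$ satisfying the usual conditions. Brownian
motions, compensators and martingales all refer to this filtration.

\subsection{Dynamics of reserve process}
Claims are the atoms of a Poisson random measure $N(dt,dx)$ with compensator
$\lambda\,dt\,dF(x)$. Here $F$ is a distribution on $(0,\infty)$ with mean
$\mu_\infty<\infty$, and $\bar F=1-F$. With retention $a\in[0,\infty]$, the
insurer pays $x\wedge a$ of a claim $x$ and receives the net premium rate
\[
 c^{(a)}=(\eta-\theta)\lambda\mu_\infty+(1+\theta)\lambda\int_0^a\bar F(x)\,dx,
\]
where $0<\eta<\theta$ are the safety loadings of insurer and reinsurer.

\subsection{The financial market}
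A bank account pays interest at rate $r$. The stock and its factor satisfy
\[
 dS_t=S_t\big(\mu(Z_t)\,dt+\sigma(Z_t)\,dW_{1t}\big),\qquad
 dZ_t=g(Z_t)\,dt+\beta\,dW_{2t},
\]
where $W_1,W_2$ are Brownian motions, $\beta\ne0$, and $\mu,\sigma$ are Borel
functions with $\sigma$ nowhere zero.

A corporate bond defaults at a time $\tau$ that is almost surely not a claim
time. With $H_t=1_{\{\tau\le t\}}$, the process
$M^P_t=H_t-h^P\int_0^t(1-H_s)\,ds$ is a martingale. The intensity is
$h^P=\Delta h^Q$, where the risk-neutral intensity $h^Q>0$ and the default risk
premium $1/\Delta\ge1$ are constants. Before $\tau$ the bond earns $r+\delta$,
where $\delta=\zeta h^Q$. At $\tau$ it loses the constant fraction
$\zeta\in(0,1]$ of its value and ceases to be traded.

\subsection{The wealth process}
A strategy is a predictable process $\pi=(l,m,a)$ with values in
$\R^2\times[0,\infty]$ and $\int_0^T(l_t^2\sigma^2(Z_t)+|m_t|)\,dt<\infty$
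almost surely. Its components are the amount in the stock, the amount in the
bond and the retention. The wealth follows
\begin{align*}
 dY_t={}&\big[rY_t+(\mu(Z_t)-r)l_t+c^{(a_t)}+(1-H_t)\delta m_t\big]dt
   +l_t\sigma(Z_t)\,dW_{1t}\\
  &-\zeta m_t\,dH_t-\int_0^\infty(x\wedge a_t)\,N(dt,dx).
\end{align*}
Fix a risk aversion $\alpha>0$ and put $\gamma(t)=\alpha e^{r(T-t)}$. A
strategy started at time $t$ is admissible, written $\pi\in\mathcal A$, if
$e^{-\gamma(s)Y_s}$ is of class (D). This means that its values at stopping
times in $[t,T]$ are uniformly integrable. The value function is
\[
 V(t,y,z,i)=\sup_{\pi\in\mathcal A}
 \E\big[-e^{-\alpha Y_T}\,\big|\,(Y_t,Z_t,H_t)=(y,z,i)\big],\qquad i\in\{0,1\}.
\]

The following is assumed throughout.

\begin{hypothesis}\label{hyp}
The rate $r$ is constant, and $W_1,W_2$ are independent. The functions $g$ and
$(\mu-r)^2/\sigma^2$ are bounded and Lipschitz.
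\end{hypothesis}

These conditions are contained in Hypothesis 2 of Yao and Yang and their
standing assumption of zero correlation.

\section{The main result}

Write
\[
 \D v=v_t+\tfrac12\beta^2v_{zz}+g(z)v_z .
\]
A \emph{classical solution} is continuous on $[0,T]\times\R$ and $C^{1,2}$ on
$[0,T)\times\R$. It has \emph{linear growth} if $|v|\le C(1+|z|)$. We write
$v\in C_b^{1,2}$ if $v,v_t,v_z,v_{zz}$ are bounded and continuous on
$[0,T]\times\R$.

The HJB equation is $\sup_{(l,m,a)}\LL^\pi J=0$ with
$J(T,y,z,i)=-e^{-\alpha y}$, where
\begin{align*}
 \LL^\pi J={}&\D J+\big[ry+(\mu-r)l+c^{(a)}+(1-i)\delta m\big]J_y
   +\tfrac12\sigma^2l^2J_{yy}\\
 &+\lambda\int_0^\infty\big[J(t,y-x\wedge a,z,i)-J\big]dF(x)
   +(1-i)h^P\big[J(t,y-\zeta m,z,1)-J\big].
\end{align*}
Take $J(t,y,z,i)=-\xi^i(t,z)e^{-\gamma(t)y}$ with $\xi^0,\xi^1>0$. Since
$\gamma'=-r\gamma$, the terms in $y$ cancel, and
\begin{align*}
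 \frac{\LL^\pi J}{J}={}&\frac{\D\xi^i}{\xi^i}
  +\Big[\tfrac12\gamma^2\sigma^2l^2-\gamma(\mu-r)l\Big]
  +\lambda\gamma\Big[(\theta-\eta)\mu_\infty
      +\int_0^a(e^{\gamma x}-1-\theta)\bar F(x)\,dx\Big]\\
 &+(1-i)\Big[h^P\big(e^{\gamma\zeta m}\xi^1/\xi^0-1\big)-\gamma\delta m\Big].
\end{align*}
The first and third brackets are convex in $l$ and $m$. The integrand in the
second is nonpositive until $e^{\gamma x}=1+\theta$ and nonnegative afterwards.
So the brackets attain their global minima at
\begin{equation}\label{controls}
 l^*=\frac{\mu(z)-r}{\gamma(t)\sigma^2(z)},\qquad
 a^*=\frac{\ln(1+\theta)}{\gamma(t)},\qquad
 m^*=\frac1{\gamma(t)\zeta}\ln\frac{\xi^0}{\Delta\,\xi^1}.
\end{equation}
There the stock and reinsurance terms add up to $-h(t,z)$, and the third
bracket equals $-I-h^Q\ln(\xi^0/\xi^1)$, where
\begin{align}
 h(t,z)&=\frac{(\mu(z)-r)^2}{2\sigma^2(z)}
  +\lambda\gamma(t)\Big[(\eta-\theta)\mu_\infty
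  +\int_0^\infty\big(1+\theta-e^{\gamma(t)x}\big)^+\bar F(x)\,dx\Big],
  \label{h}\\
 I&=\Big(1-\frac1\Delta+\frac1\Delta\ln\frac1\Delta\Big)h^P
   =(\Delta-1-\ln\Delta)\,h^Q\ \ge0. \label{I}
\end{align}
As $J<0$, the HJB equation is equivalent to the pair
\begin{align}
 \D\xi^1&=h\,\xi^1, & \xi^1(T,\cdot)&=1,\label{linear}\\
 \D\xi^0&=\big(h+I+h^Q\ln(\xi^0/\xi^1)\big)\,\xi^0, & \xi^0(T,\cdot)&=1.
 \label{nonlinear}
\end{align}
These are equations (3.18) and (3.34) of Yao and Yang.

\begin{thm}[Verification Theorem]\label{verify}
Let $\xi^1,\xi^0\in C_b^{1,2}$ have positive lower bounds and solve
\eqref{linear} and \eqref{nonlinear}. Then $V=J$. The feedback strategy $\pi^*$
given by \eqref{controls}, with $m^*=0$ after default, is admissible and
optimal. For the initial state $i=1$, only $\xi^1$ is needed.
\end{thm}

\begin{proof}
Start at $(t,y,z,i)$ and put $K_s=-J(s,Y_s,Z_s,H_s)>0$, so that
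$K_T=e^{-\alpha Y_T}$. By the bounds on $\xi^0,\xi^1$, a strategy is admissible
exactly when $K$ is of class (D). It\^o's formula, with the jumps compensated,
gives $dK_s=-\LL^\pi J\,ds+d\Lambda_s$, where $-\LL^\pi J\ge0$ and
\begin{equation}\label{mart}
\begin{split}
 \frac{d\Lambda_s}{K_{s-}}={}&-\gamma\sigma l\,dW_{1s}
   +\beta\,(\xi^{H_{s-}}_z/\xi^{H_{s-}})\,dW_{2s}
   +\big(e^{\gamma\zeta m}\xi^1/\xi^0-1\big)\,dM^P_s\\
 &+\int_0^\infty\big(e^{\gamma(x\wedge a)}-1\big)
   \big(N(ds,dx)-\lambda\,ds\,dF(x)\big).
\end{split}
\end{equation}

Let $\pi\in\mathcal A$. To justify the compensation, let $\tau_n$ be the first
time, capped at $T$, at which $K$ exceeds $n$ or has jumped $n$ times. The
absolute jumps of $K$ up to $\tau_n$ add up to at most $n^2+K_{\tau_n}$, which
is integrable. Hence $\Lambda$ is a local martingale, and $K$ is a local
submartingale of class (D). It follows that $\E K_T\ge K_t$, so $V\le J$.

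For $\pi^*$ we have $\LL^{\pi^*}J=0$. The four integrands in \eqref{mart} are
then bounded, because
\[
 \gamma\sigma l^*=(\mu-r)/\sigma,\qquad
 e^{\gamma\zeta m^*}\xi^1/\xi^0=1/\Delta,\qquad e^{\gamma a^*}=1+\theta .
\]
So $K$ is a locally square integrable martingale with
$d\langle K\rangle_s\le CK_{s-}^2\,ds$. By localization and Gronwall's
inequality, it is a square integrable martingale. Thus $\pi^*\in\mathcal A$ and
$\E K_T=K_t$.
\end{proof}

\begin{remark}
Yao and Yang do not specify $\mathcal A$. They impose conditions on each
strategy in order to make $\Lambda$ a true martingale. If $\Lambda$ is a
martingale and the expected utility is finite, then $K$ is a positive
submartingale on $[t,T]$, hence of class (D). Our class therefore contains
every such strategy.
\end{remark}

\subsection{Period after default}

\begin{thm}[Existence and Uniqueness Theorem]\label{post}
Problem \eqref{linear} has a unique classical solution $\hat\xi$ of linear
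growth. It belongs to $C_b^{1,2}$, and
\begin{equation}\label{FK}
 \hat\xi(t,z)=\E\Big[\exp\Big(-\int_t^Th(s,Z_s)\,ds\Big)\,\Big|\,Z_t=z\Big]
 \ge e^{-T\|h\|_\infty}.
\end{equation}
\end{thm}

\begin{proof}
The integrand in \eqref{h} is continuous in $t$ and lies between $0$ and the
integrable function $\theta\bar F$. With Hypothesis \ref{hyp}, this shows that
$h$ is bounded, continuous, and Lipschitz in $z$ uniformly in $t$. Lemma
\ref{duhamel} gives a solution in $C_b^{1,2}$. Lemma \ref{feynman} gives
\eqref{FK} for every classical solution of linear growth.
\end{proof}

\begin{thm}[Post-Default Strategy]
We have $V(t,y,z,1)=-\hat\xi(t,z)e^{-\gamma(t)y}$, and $(l^*,0,a^*)$ is
optimal.
\end{thm}

\begin{proof}
Apply Theorem \ref{verify} with $i=1$ and $\xi^1=\hat\xi$.
\end{proof}

\subsection{Period before default}

From now on $\xi^1=\hat\xi$. Put $\hat u=\ln\hat\xi$ and $M=h+I-h^Q\hat u$,
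which are both bounded. In the unknown $u=\ln\xi^0$, problem \eqref{nonlinear}
reads
\begin{equation}\label{CIVP}
 u_t+\tfrac12\beta^2(u_{zz}+u_z^2)+g(z)u_z-\frac{h^P}{\Delta}u-M(t,z)=0,
 \qquad u(T,\cdot)=0 .
\end{equation}
This is problem (3.36) of Yao and Yang, and the next theorem contains their
Theorem 3.4.

\begin{thm}[Existence Theorem]\label{main}
Under Hypothesis \ref{hyp}, let
\[
 w(t)=-\frac{I}{h^Q}\big(1-e^{-h^Q(T-t)}\big).
\]
Then $\tilde u=\hat u+w$ is a classical solution of \eqref{CIVP}, and
\begin{equation}\label{barriers}
 \hat u-\frac{\Delta}{h^P}I\le\tilde u\le\hat u .
\end{equation}
The function $\tilde\xi=e^{\tilde u}$ solves \eqref{nonlinear}, belongs to
$C_b^{1,2}$ and has a positive lower bound. In particular
$|\tilde\xi|+|\tilde\xi_z|\le C(1+|z|)$. It is the only positive classical
solution of \eqref{nonlinear} of linear growth.
\end{thm}

\begin{proof}
\textbf{Step 1} (existence and bounds). We have $w'=I+h^Qw$ and $w(T)=0$. Since
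$w$ does not depend on $z$, the function $\tilde\xi=e^w\hat\xi$ satisfies
$\tilde\xi(T,\cdot)=1$ and
\[
 \D\tilde\xi=(h+w')\,\tilde\xi=(h+I+h^Qw)\,\tilde\xi
 =\big(h+I+h^Q\ln(\tilde\xi/\hat\xi)\big)\,\tilde\xi .
\]
This is \eqref{nonlinear}, and dividing by $\tilde\xi$ gives \eqref{CIVP}. By
\eqref{I} we have $-I/h^Q\le w\le0$, which is \eqref{barriers}. The regularity
and the bounds of $\tilde\xi$ are inherited from $\hat\xi$.

\textbf{Step 2} (uniqueness). Let $\xi$ be a positive classical solution of
linear growth. Then $v=\xi-\tilde\xi$ vanishes at $T$ and satisfies $\D v=kv$,
where
\[
 k=M+h^Q\tilde u+h^Q\,\xi\,\frac{\ln\xi-\ln\tilde\xi}{\xi-\tilde\xi}
\]
and the quotient is read as $1/\xi$ where $\xi=\tilde\xi$. The function $k$ is
continuous. It is bounded below, because its first two terms are bounded and
the last is positive. Lemma \ref{feynman} gives $v=0$.
\end{proof}

\begin{thm}[Pre-Default Strategy]
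We have $V(t,y,z,0)=e^{w(t)}V(t,y,z,1)$. An optimal strategy consists of $l^*$
and $a^*$ from \eqref{controls} and, until default, the bond holding
\[
 m^*(t)=\frac{e^{-r(T-t)}}{\alpha\zeta}
 \Big[\big(1-e^{-h^Q(T-t)}\big)(1-\Delta)+e^{-h^Q(T-t)}\ln\frac1\Delta\Big].
\]
\end{thm}

\begin{proof}
Apply Theorem \ref{verify} with $\xi^1=\hat\xi$ and $\xi^0=e^w\hat\xi$. By
\eqref{controls}, $\gamma\zeta m^*=w-\ln\Delta$. Now insert \eqref{I} in the
formula for $w$.
\end{proof}

\begin{remark}
Under Hypothesis \ref{hyp}, the bond holding does not depend on the factor $z$.
The bracket is a weighted mean of $1-\Delta$ and $\ln(1/\Delta)$, which
accounts for the two bounds on $m^*$ found by Yao and Yang.
\end{remark}

\section{Appendix}

Results of the following kind are classical; see Friedman (1975). Since
$\beta$ is constant, they have short direct proofs. Recall that $g$ is bounded
and Lipschitz.

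\begin{lem}\label{duhamel}
Let $k$ be bounded and continuous on $[0,T]\times\R$, and Lipschitz in $z$
uniformly in $t$. Then $\D v=kv$, $v(T,\cdot)=1$ has a solution in $C_b^{1,2}$.
\end{lem}

\begin{proof}
For a function of $z$, put $\|f\|_n=\sum_{j=0}^n\|f^{(j)}\|_{L^\infty}$. Let
$p_s$ be the centered Gaussian density of variance $\beta^2s$, so that
$\|p_s'\|_{L^1}\le(\beta^2s)^{-1/2}$. If $f$ is bounded and Lipschitz, then
$(p_s*f)'=p_s*f'$ and $(p_s*f)''=p_s'*f'$. Hence
\begin{equation}\label{smooth}
 \|p_s*f\|_2\le Cs^{-1/2}\|f\|_1,\qquad 0<s\le T.
\end{equation}

Let $B$ be the Banach space of functions $v$ with $v,v_z,v_{zz}$ bounded and
continuous on $[0,T]\times\R$, normed by $\sup_te^{-\nu(T-t)}\|v(t)\|_2$ for
some $\nu>0$. For $v\in B$, the function $f_v=gv_z-kv$ is continuous, and
$\|f_v(s)\|_1\le C\|v(s)\|_2$. Define
\[
 (\Phi v)(t)=1+\int_t^Tp_{s-t}*f_v(s)\,ds .
\]
The integrand and its first two $z$-derivatives, $p^{(j)}_{s-t}*f_v(s)$, are
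jointly continuous for $s>t$. By \eqref{smooth} they are uniformly
$O((s-t)^{-1/2})$, so $\Phi$ maps $B$ into $B$. The same estimate bounds the
Lipschitz constant of $\Phi$ by
\[
 C\int_0^\infty s^{-1/2}e^{-\nu s}\,ds=C\sqrt{\pi/\nu},
\]
with $C$ independent of $\nu$. For large $\nu$, the map $\Phi$ is a contraction
and has a fixed point $v$.

It remains to differentiate in time. The heat equation gives
\[
 p_{s-t}*f_v(s)=f_v(s)+\tfrac12\beta^2\int_t^s\big(p_{s-q}*f_v(s)\big)''\,dq .
\]
Integrate over $s\in[t,T]$ and exchange the two integrals, as \eqref{smooth}
permits. This yields
\[
 v(t)=1+\int_t^T\big(f_v+\tfrac12\beta^2v_{zz}\big)(q)\,dq .
\]
The integrand is bounded and continuous, so $v\in C_b^{1,2}$ and $\D v=kv$.
\end{proof}

\begin{lem}[Feynman--Kac]\label{feynman}
Let $k$ be continuous and bounded below on $[0,T]\times\R$. Every classical
solution of $\D v=kv$ of linear growth satisfies
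\[
 v(t,z)=\E\Big[v(T,Z_T)\exp\Big(-\int_t^Tk(s,Z_s)\,ds\Big)\,\Big|\,Z_t=z\Big].
\]
\end{lem}

\begin{proof}
By It\^o's formula, $v(s,Z_s)\exp(-\int_t^sk(q,Z_q)\,dq)$ is a local martingale
on $[t,T)$, and it is continuous up to $T$. It is dominated by
$C(1+\sup_{t\le s\le T}|Z_s|)$, which is integrable because $g$ is bounded. It
is therefore a martingale on $[t,T]$, and the formula follows on taking
expectations.
\end{proof}

\end{document}
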